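# The Price of First-Order Updating in Online Subsampling with Measurement Constrained Categorical Responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Online subsampling labels a few points in each block of a data stream and updates the estimator by a gradient step. We ask how close the last iterate can come to the A-optimal information bound when the sampling probabilities, weights and learning rates are optimized together. The step coefficients must be nonnegative, with a bounded and nonrandom conditional mean. This allows adaptive inverse probability weighting, covariate-dependent weights and time-varying designs. With $d$ parameters, the worst-case loss in mean squared error is a factor of order $d$ if the estimator must be accurate throughout the stream, and of order $\log d$ if the number of blocks is known. Under conditions met by multinomial logistic regression with bounded covariates, explicit learning rates achieve the factors $(1+\sqrt d)^2/4$ and $\{1/4+o(1)\}\log d$, whatever the condition number. We prove lower bounds of the same orders, for every block size, in a binary model with a probit-like link. The logarithmic bound extends to the logit link for small steps and a suitable pilot estimator.

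**KEYWORDS:** A-optimality; Last iterate; Lower bound; Multinomial logistic model; Online updating

## 1. Introduction

In many data streams the covariates are recorded automatically, while each response has to be bought. An analyst who can afford $r$ labels in a block of $n$ points faces two decisions: which points to label, and how to update the estimator before the next block arrives. When blocks arrive quickly, a plain gradient step is an attractive answer to the second question. The burden of statistical efficiency then falls on the first.

Optimal subsampling was developed for static data by, among others, Wang, Zhu, and Ma (2018) and, under measurement constraints, Zhang, Ning, and Ruppert (2021). Pronzato and Wang (2021) selected points from a stream so that their information matrix approaches that of an optimal design. For gradient updates, Zhao and Zhang (2015) chose probabilities that reduce the variance of each step. Yu, Ye, Ai, and Ma (2024) showed that such a greedy choice is not optimal for the final estimator in multinomial logistic models. They derived the probabilities that minimize its asymptotic mean squared error (MSE), with Horvitz–Thompson weights and learning rates $\eta_0t^{-\alpha}$ held fixed. This leaves open how much their recursion can achieve when these two ingredients are optimized as well.

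The closest results concern learning rates for least squares under a fixed sampling distribution, with error measured by excess risk. Let $\kappa$ be the condition number. Ge et al. (2019) showed that the last iterate can come within a factor $O(\log\kappa)$ of the optimal risk at a known horizon. Without a horizon, they showed that it can be forced to lose a factor of order $\kappa/\log\kappa$ infinitely often. Pan, Ye, and Zhang (2022) adapted the schedule to the spectrum. Their known-horizon lower bound, like that of Wu et al. (2022), concerns a particular schedule. The value of a known horizon in nonsmooth optimization is studied by Jain, Nagaraj, and Netrapalli (2019) and Kornowski and Shamir (2026).

These lower bounds do not constrain a subsampler, because selection and weighting change the Hessian that the recursion sees. If the covariates lie on the coordinate axes, for example, weights act as an exact preconditioner. In general the subsampler can present a different Hessian in every block, and these matrices need not commute.

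This article determines the worst-case order of the loss that remains. For rules with nonnegative coefficients whose conditional mean is bounded and nonrandom, the loss is of order $d$ without a horizon and $\log d$ with one. The upper bounds hold for multinomial logistic regression with bounded covariates and do not involve $\kappa$. The lower bounds are proved in a binary model with a specially chosen link. They hold even if the subsampler knows the true parameter and chooses from arbitrarily large blocks. We place the covariates at the leaves of a tree, so that every rule induces a random walk. We then show that the rule has to work through the levels of the tree one after another, whereas an efficient estimator learns about all levels from the same labels.

Section 2 defines the information bound and the class of rules. Section 3 states the results, Section 4 evaluates the attainable factors, and Section 5 lists what remains open. The proofs follow in the Supplementary Materials.

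## 2. Multinomial Logistic Model and First-Order Rules

### 2.1. Model and Information Bound

Block $t$ consists of observations $(x_{ti},y_{ti})$, $i=1,\dots,n$, with $y_{ti}\in\{1,\dots,J\}$. All observations are independent and identically distributed, and $F_x$ denotes the law of the covariates. As in Yu et al. (2024), the category probabilities satisfy

$$\log\frac{\pi_j(x,\beta)}{\pi_J(x,\beta)}=f_j(x,\beta),\qquad j=1,\dots,J-1,\tag{1}$$

with known functions $f_j$ and true parameter $\beta_*\in\mathbb R^d$. Let $u(x,y;\beta)=-\partial\log\pi_y(x,\beta)/\partial\beta$. Write $\mathcal I(x)$ for the Fisher information at $\beta_*$ in one label at $x$, and put $\Psi=\mathrm E\,\mathcal I(x)$.

Let $0<r\le n$. A *design* $p$ is a fixed map from the covariates of a block to inclusion probabilities $p_1,\dots,p_n$ with $\mathrm E\sum_ip_i=r$. Define

$$M(p)=\frac1r\,\mathrm E\sum_{i=1}^np_i\,\mathcal I(x_{1i}),\qquad V^*=\inf_p\operatorname{tr}\{M(p)^{-1}\}.$$

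The labels that any sequential scheme collects in $T$ blocks under this budget have information at most $rTM(p)$ for some $p$. To see this, average over $t$ the selection probabilities given the covariates of block $t$. Thus $V^*/(rT)$ is the A-optimal Cramér–Rao bound. Uniform subsampling has $M=\Psi$, so $V^*\le\operatorname{tr}(\Psi^{-1})$.

### 2.2. First-Order Rules

Let $\mathcal F_{t-1}$ be the history before block $t$. Let $\mathcal G_t$ contain, in addition, the covariates of block $t$ and any auxiliary randomization. Given $\mathcal G_t$, the responses in the block are independent and follow (1).

*Definition 1.* A *first-order rule* is a recursion

$$\tilde\beta^{(t)}=\tilde\beta^{(t-1)}-\sum_{i=1}^n\gamma_{ti}\,u(x_{ti},y_{ti};\tilde\beta^{(t-1)})\tag{2}$$

with the following properties.

(i) The coefficients $\gamma_{ti}\ge0$ are $\mathcal G_t$-measurable, and $\mathrm E\,\#\{i:\gamma_{ti}>0\}\le r$.

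(ii) The *step measure* $\nu_t(\cdot)=\mathrm E\{\sum_i\gamma_{ti}\mathbb I(x_{ti}\in\cdot)\mid\mathcal F_{t-1}\}$ is nonrandom and has total mass $\eta_t\le1$.

It is a *Horvitz–Thompson rule* if $\nu_t=\eta_tF_x$ for all $t$.

The update of Yu et al. (2024) has $\gamma_{ti}=\eta_tR_{ti}/(np_{ti})$, where $R_{ti}$ is the inclusion indicator. With $\eta_t\le1$, it is a Horvitz–Thompson rule however the probabilities $p_{ti}>0$ depend on the past. Definition 1 also allows $\eta_t$ to be replaced by a weight function $w_t(x)$, and it includes unweighted updates along any prespecified sequence of designs. All these choices may depend on $\beta_*$, $F_x$ and the horizon. The bound 1 in (ii) is a normalization, since any other constant is reduced to it by rescaling the covariates in our examples.

Put $e_t=\tilde\beta^{(t)}-\beta_*$. We use the terminal and cumulative risks

$$\mathcal R_T=rT\,\mathrm E\|e_T\|^2,\qquad \bar{\mathcal R}=\liminf_{T\to\infty}\frac r{\log T}\sum_{t=1}^T\mathrm E\|e_t\|^2 .$$

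The second applies to rules that run indefinitely. It is at most $\limsup_T\mathcal R_T$, and it equals $\lim_T\mathcal R_T$ when this limit exists. The benchmark for both risks is $V^*$.

*Assumption 1.* The initial estimator is bounded and independent of the stream, and $\mathrm E(e_0e_0^{\mathrm T})\succeq\sigma_0^2I$ for some $\sigma_0>0$.

*Assumption 2.* Write $e=\beta-\beta_*$ and $\bar u(x,\beta)=\mathrm E\{u(x,y;\beta)\mid x\}$. There are constants $C,L\ge0$ such that, for all $\beta$, all $y$ and all $x$ in the support of $F_x$,

$$\|u(x,y;\beta)\|\le\frac{C(1+\|e\|)}{1+L\|e\|},\qquad e^{\mathrm T}\bar u(x,\beta)\ge\frac{e^{\mathrm T}\mathcal I(x)e}{1+L\|e\|},$$

$$\|u(x,y;\beta)-u(x,y;\beta_*)\|\le C\|e\|,\qquad\|\bar u(x,\beta)-\mathcal I(x)e\|\le C\|e\|^2 .$$

Assumption 1 prevents a rule from starting at the truth and staying there. Assumption 2 holds when the $f_j$ are linear in $\beta$ with bounded covariates. In that case the score and its first two derivatives are bounded. Moreover, $\pi_j(x,\beta)\ge\exp(-L\|e\|)\pi_j(x,\beta_*)$ for some $L$, so the Hessian, being a covariance matrix, dominates $\exp(-L\|e\|)\mathcal I(x)$. Integration from $\beta_*$ to $\beta$ gives the second inequality, as in Bach (2010).

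## 3. Efficiency Limits for Online Updating

### 3.1. Attainable Efficiency

Algorithm 1 omits the inverse probability weights and uses a learning rate that depends on the problem through one number.

> **Algorithm 1: Unweighted online subsampling.**
>
> **Input:** $\tilde\beta^{(0)}$, a design $p$, a number $V\ge\operatorname{tr}\{M(p)^{-1}\}$, and $\theta\ge0$.
>
> Set $c=\frac V2\{1+(de^{-\theta})^{-1/2}\}$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw the indicators $R_{ti}$ by Poisson sampling under $p$, and label the selected points.
> 2. Set $\eta_t=\min\Big\{1,\ \dfrac{c\theta/T}{e^{\theta t/T}-1}\Big\}$, read as $\min\{1,c/t\}$ when $\theta=0$.
> 3. Apply (2) with $\gamma_{ti}=\eta_tR_{ti}/r$.
>
> **Output:** $\tilde\beta^{(T)}$.

*Theorem 3.1.* Suppose that Assumptions 1 and 2 hold and that $M(p)$ is nonsingular. For fixed $n$ and $r$, Algorithm 1 is a first-order rule and

$$\lim_{T\to\infty}\mathcal R_T\le\Gamma(d,\theta)\,V,\qquad\Gamma(d,\theta)=\frac{\theta}{1-e^{-\theta}}\cdot\frac{(1+\sqrt{de^{-\theta}})^2}4 .$$

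In particular:

(i) With $\theta=0$, the rule does not depend on $T$, and $\Gamma=(1+\sqrt d)^2/4$.

(ii) With $\theta=\log d+2\log\log d$ and $d\ge3$, we have $\Gamma=\frac14\log d+\frac12\log\log d+O(1)$.

The design can be chosen so that $V$ is arbitrarily close to $V^*$. By comparison, for fixed $r$ the asymptotic variance in Yu et al. (2024) is of order $T^{-\alpha}$ with $\alpha<1$.

*Remark 1.* The limiting variance under the learning rate $c/t$ is classical (Fabian 1968). Polynomial decay followed by geometric decay was used by Ge et al. (2019, Proposition 3). The contribution of Theorem 3.1 is an explicit factor for the MSE that depends on $d$ alone.

### 3.2. Lower Bounds

Our examples use Model (1) with

$$J=2,\quad\beta_*=0,\quad f_1(x,\beta)=2\varphi(x^{\mathrm T}\beta),\quad\varphi(s)=\operatorname{sgn}(s)\operatorname{arccosh}(e^{s^2/2}).\tag{3}$$

The response curve is $\frac12\{1+\operatorname{sgn}(s)(1-e^{-s^2})^{1/2}\}$. Up to scale, this is Pólya's (1949) approximation to the probit curve. Code the response as $z=\pm1$. Then $-\log\pi_y=\log2+s^2/2-z\varphi(s)$ with $s=x^{\mathrm T}\beta$, so

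$$u(x,y;\beta)=\{s-z\varphi'(s)\}x,\qquad\varphi'(s)^2=\frac{s^2}{1-e^{-s^2}}\in[1,1+s^2].\tag{4}$$

The mean score is exactly linear, which lets us bound the actual MSE of rules that need not converge. We have $\mathcal I(x)=xx^{\mathrm T}$, and Assumption 2 holds with $L=0$ for bounded covariates.

*Theorem 3.2.* For every $d\ge7$ there is a finitely supported $F_x$ such that, under (3) and Assumption 1, for all $n$ and $r$, every first-order rule satisfies

$$\bar{\mathcal R}\ge\frac{(d-6)^2}{20d}\operatorname{tr}(\Psi^{-1}).$$

*Theorem 3.3.* For every $d\ge1024$ there is a finitely supported $F_x$ such that, under (3) and Assumption 1, for all $n$, $r$ and $T$, every first-order rule satisfies

$$\mathcal R_T\ge\min\left\{\frac{rT\sigma_0^2}{64d},\ \Big(\frac{\log d}{18}-1\Big)\operatorname{tr}(\Psi^{-1})\right\}.$$

This remains true if the expected total of $rT$ labels may be divided among the blocks in any way.

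Since $V^*\le\operatorname{tr}(\Psi^{-1})$, Theorems 3.1–3.3 identify the worst-case asymptotic loss under Assumptions 1 and 2. It is of order $d$ for the cumulative risk and $\log d$ for the terminal risk. On these streams, the best first-order rule loses these factors even to uniform subsampling followed by efficient estimation.

The stream in Theorem 3.3 has $K\asymp\log d$ groups of directions, each contributing about equally to $\operatorname{tr}(\Psi^{-1})$. Every label is informative about every group. The proof shows that, at a typical support point, a first-order rule makes progress in these groups during disjoint periods of time. The label budget is in effect divided into $K$ parts.

For the weighting used by Yu et al. (2024), we can also determine the constants.

*Theorem 3.4.* Suppose that (3) and Assumption 1 hold.

(i) For every $d\ge1$ and $\epsilon>0$ there is a finitely supported $F_x$ such that, for all $n$ and $r$, every Horvitz–Thompson rule has
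$$\bar{\mathcal R}\ge\{(1+\sqrt d)^2/4-\epsilon\}\operatorname{tr}(\Psi^{-1}).$$

(ii) For every $d\ge2$ there is a finitely supported $F_x$ such that, for all $n$, $r$ and $T$, every Horvitz–Thompson rule has
$$\mathcal R_T\ge\min\{rT\sigma_0^2/8,\ (\tfrac14\log d-C_0)\operatorname{tr}(\Psi^{-1})\},$$
where $C_0$ is an absolute constant.

Algorithm 1 with uniform subsampling is a Horvitz–Thompson rule. Hence, relative to $\operatorname{tr}(\Psi^{-1})$, the worst-case factors for the best such rule are exactly $(1+\sqrt d)^2/4$ and $\{1/4+o(1)\}\log d$.

### 3.3. Practical Considerations

The optimal design and $V^*$ depend on $\beta_*$. Theorem 3.1, however, applies to any fixed design with nonsingular information, including one computed from historical data. Overstating $V$ by some factor increases the bound by the same factor.

For the ordinary logit link, the lower bounds apply to the linearized recursion. The next result transfers Theorem 3.3 to the actual MSE.

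*Corollary 3.5.* Take $F_x$ from Theorem 3.3, with $J=2$, $\beta_*=0$ and $f_1(x,\beta)=2x^{\mathrm T}\beta$. Fix $r$, and let $n$, the first-order rule and the initial estimator depend on $T$. Suppose that Assumption 1 holds with $T\sigma_0^2\to\infty$ and that $\mathrm E\|e_0\|^6=O(T^{-3/2})$. Suppose also that $\sum_i\gamma_{ti}\le\Delta_T$ for all $t$, where $\Delta_T=o(T^{-3/4})$ is nonrandom. Then

$$\liminf_{T\to\infty}\mathcal R_T\ge\Big(\frac{\log d}{18}-1\Big)\operatorname{tr}(\Psi^{-1}).$$

The conditions on $e_0$ describe a pilot estimator with error of order $n_0^{-1/2}$, where $T^{1/2}\lesssim n_0\ll T$.

## 4. Numerical Illustration

Table 1 evaluates the formula in Theorem 3.1; no simulation is involved. The first row is the dimension used in the simulations of Yu et al. (2024).

**Table 1.** Attainable ratio of the MSE to the information bound.

| $d$ | No horizon, $\Gamma(d,0)$ | Known horizon, $\Gamma(d,\theta)$ | $\theta$ |
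|---|---|---|---|
| 12 | 4.98 | 2.06 | 5.5 |
| 100 | 30.25 | 2.78 | 8.3 |
| $10^4$ | 2,550 | 4.17 | 14.0 |
| $10^6$ | 250,500 | 5.46 | 19.5 |

A known horizon keeps the asymptotic loss small at realistic dimensions. The role of Theorem 3.3, whose constants are not optimized, is to show that no bound free of $d$ exists. The loss in Theorem 3.2 matters much sooner: at $d=1000$ it exceeds a factor of 49.

## 5. Conclusion

Optimizing the probabilities, weights and learning rates together removes the condition number from the asymptotic efficiency of recursion (2). Within Definition 1, it cannot remove a worst-case factor of order $d$, or $\log d$ when the horizon is known. These are limits of the recursion. Averaging the iterates (Polyak and Juditsky 1992) and matrix-valued learning rates are not subject to them.

Three questions remain open. For general first-order rules, the leading constants are located only in $[1/20,1/4]$ and $[1/18,1/4]$. Our proofs do not cover negative coefficients or step measures that depend on past data. Finally, for the logit link we have bounded the actual MSE from below only under the conditions of Corollary 3.5.

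## Supplementary Materials

### S.1. Proof of Theorem 3.1

The step measure of Algorithm 1 is $\eta_t$ times a fixed probability measure, so Definition 1 holds. Below, $C$ denotes constants that do not depend on $t$ or $T$.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $M=M(p)$. Then $2c\lambda_1\ge2c/V>1$. Since $1/a-1/2\le1/(e^a-1)\le1/a$ for $a>0$,

$$\eta_t\le\frac ct,\qquad\sum_{k=m+1}^t\eta_k\ge c\log\frac t{m+1}-C\qquad(0\le m<t\le T).\tag{5}$$

Write $e_t=e_{t-1}-\eta_tg_t$.

*Step 1: fourth moments.* Let $U(e)=\|e\|^4\exp(4L\|e\|)$. Then

$$\nabla U(e)=4U(e)(1+L\|e\|)\frac e{\|e\|^2},\qquad\|\nabla^2U(e)\|\le C\|e\|^2(1+L\|e\|)^2\exp(4L\|e\|).$$

At $e=e_{t-1}$, Assumption 2 gives $\nabla U(e)^{\mathrm T}\mathrm E(g_t\mid\mathcal F_{t-1})\ge4\lambda_1U(e)$ and $\|g_t\|\le C(1+\|e\|)/(1+L\|e\|)$. In particular, $L\|g_t\|\le C$. The second-order Taylor remainder of $U(e_t)$ is therefore at most

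$$C\eta_t^2(1+\|e\|)^2(\|e\|+\eta_t)^2\exp(4L\|e\|)\le C\eta_t^2\{U(e)+U(e)^{1/2}+\eta_t^2\}.$$

With $w_t^2=\mathrm EU(e_t)$, we obtain

$$w_t^2\le(1-4\lambda_1\eta_t+C\eta_t^2)w_{t-1}^2+C\eta_t^2w_{t-1}+C\eta_t^4 .$$

Hence $w_t\le\exp(-2\lambda_1\eta_t+C\eta_t^2)w_{t-1}+C\eta_t^2$. By (5) and $2c\lambda_1>1$, it follows that $(\mathrm E\|e_t\|^4)^{1/2}\le w_t\le C/(t+1)$.

*Step 2: the limit.* Let $a$ be a unit eigenvector of $M$ with eigenvalue $\lambda$, and put $\zeta_t=\mathrm E(a^{\mathrm T}e_t)^2$. At $\beta_*$ the scores are conditionally independent and centered, so Step 1 gives $\mathrm E(a^{\mathrm T}g_t)^2=\lambda/r+O(t^{-1/2})$. Also, $\mathrm E(g_t\mid\mathcal F_{t-1})=Me_{t-1}+O(\|e_{t-1}\|^2)$. Therefore

$$\zeta_t=\exp(-2\lambda\eta_t)\zeta_{t-1}+\lambda\eta_t^2/r+O(t^{-5/2}).$$

Unroll this recursion. By (5), the initial value and the error terms contribute $o(1/T)$. The other terms of $rT\zeta_T$ form a Riemann sum whose $t$th term is at most $CT^{-1}(t/T)^{2c\lambda-2}$.

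Put $h(v)=c\theta/(e^{\theta v}-1)$ and $q=1-e^{-\theta}$. Dominated convergence and the substitution $y=(1-e^{-\theta v})/q$ give

$$rT\zeta_T\to\int_0^1\lambda h(v)^2\exp\Big(-2\lambda\int_v^1h\Big)dv=\frac{\lambda c^2\theta}q\int_0^1(1-qy)y^{2c\lambda-2}dy=\frac{c\theta}{2q}\Big(e^{-\theta}+\frac1{2c\lambda-1}\Big).$$

For $\theta=0$ the same holds with $h(v)=c/v$, $y=v$ and $\theta/q=1$.

Finally, let $A=de^{-\theta}$. Since $\sum_i1/\lambda_i\le V$,

$$\sum_i\frac1{2c\lambda_i-1}\le\frac V{2c-V}=\sqrt A .$$

Thus $\lim_T\mathcal R_T\le c\theta(A+\sqrt A)/(2q)=\Gamma(d,\theta)V$. ∎

### S.2. Risk, Path Length and a Random Walk

Assume (3). Put $A_t=\int xx^{\mathrm T}\nu_t(dx)$ and $\Phi_{t,k}=(I-A_t)\cdots(I-A_{k+1})$, with $\Phi_{t,t}=I$. These matrices are nonrandom.

*Lemma S.1.* For every window of blocks $(m,t]$,

$$\mathrm E\|e_t\|^2\ge\mathrm E\|\Phi_{t,m}e_m\|^2+\frac{\mathcal L^2}{r(t-m)},\qquad\mathcal L=\sum_{k=m+1}^t\int\|\Phi_{t,k}x\|\,\nu_k(dx).$$

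In particular, $\mathrm E\|e_t\|^2\ge\sigma_0^2\|\Phi_{t,0}\|^2$ in the spectral norm.

*Proof.* By (4), given $\mathcal G_k$, the vector $e_k$ has mean $(I-\sum_i\gamma_{ki}x_{ki}x_{ki}^{\mathrm T})e_{k-1}$ and covariance at least $\sum_i\gamma_{ki}^2x_{ki}x_{ki}^{\mathrm T}$. Apply Jensen's inequality given $\mathcal F_{k-1}$. For any nonrandom matrix $Q$, with infinite values allowed,

$$\mathrm E\|Qe_k\|^2\ge\mathrm E\|Q(I-A_k)e_{k-1}\|^2+\mathrm E\sum_i\gamma_{ki}^2\|Qx_{ki}\|^2 .\tag{6}$$

Iterate (6) with $Q=\Phi_{t,k}$. The Cauchy–Schwarz inequality, used as in the allocation argument of Elfving (1952), gives

$$\mathcal L^2\le\mathrm E\,\#\{(k,i):\gamma_{ki}>0\}\cdot\mathrm E\sum_{k,i}\gamma_{ki}^2\|\Phi_{t,k}x_{ki}\|^2,$$

where $k$ ranges over the window. Only the expected total number of labels in the window enters. ∎

**Tree streams.** Identify $\{1,\dots,b^K\}$ with the leaves of a $b$-ary tree of height $K$. A *node* of level $k$ is the set of $b^k$ leaves below one vertex. Let $\Pi_\ell$ be the orthogonal projection that averages over nodes of level $\ell$. For $0<\delta\le1/b$, define

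$$G_k=I-\sum_{\ell=1}^k(\delta^{\ell-1}-\delta^\ell)\Pi_\ell,\qquad G=G_K .$$

This is a hierarchical Laplacian, of a type that goes back to Dyson (1969). Its eigenvalues are $\delta^k$, with multiplicity $(b-1)b^{K-k-1}$ for $0\le k<K$ and multiplicity one for $k=K$. Let $F_x$ be uniform on the columns $v_j$ of $G^{1/2}$. Then $\Psi=G/b^K$.

Fix a window $(m,t]$ and number its blocks backward by $\tau=1,\dots,t-m$. Let $D_\tau$ be diagonal with entries $a_j(\tau)=\nu_{t+1-\tau}(\{v_j\})$, and define

$$W_0=I,\qquad W_\tau=(I-D_\tau G)W_{\tau-1}.$$

Then $\Phi_{t,t-\tau}^{\mathrm T}=G^{1/2}W_\tau G^{-1/2}$. Writing $\mu_j^\tau$ for the $j$th row of $W_\tau$, we have

$$a_j(\tau)\|\Phi_{t,t+1-\tau}v_j\|=\|(\mu_j^\tau-\mu_j^{\tau-1})G^{-1/2}\|.$$

The indicator $1_B$ of a node of level $k$ lies in the range of $\Pi_k$. Hence $1_B^{\mathrm T}G1_B\le(b\delta)^k\le1$. With $\mu(B)=\mu1_B$, the Cauchy–Schwarz inequality yields

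$$\mathcal L\ge\sum_j\sum_\tau\max_{\text{nodes }B}|\mu_j^\tau(B)-\mu_j^{\tau-1}(B)|.\tag{7}$$

The rows have a probabilistic meaning. The *$\tau$-walk* takes steps numbered $\sigma=\tau,\tau-1,\dots,1$. At step $\sigma$, a walk at leaf $i$ jumps with probability $a_i(\sigma)$ and otherwise stays. A jump has an independent level $\ell\in\{1,\dots,K+1\}$, with $\mathrm{pr}(\ell>k)=\delta^k$ for $k\le K$. If $\ell\le K$, the walk moves to a uniform leaf of the level-$\ell$ node containing $i$. If $\ell=K+1$, it is killed.

The transition matrix of step $\sigma$ is $I-D_\sigma G$. Thus $\mu_j^\tau(B)$ is the probability that the $\tau$-walk from $j$ survives and ends in $B$.

Let $s_j^k(\tau)$ be the probability that this walk makes no jump of level above $k$. It is nondecreasing in $k$. For a node $B$ of level $k$, let $s_B(\tau)$ be the average of $s_j^k(\tau)$ over $j\in B$. If $k\ge1$, let $\bar s_B(\tau)$ be the average of $s_{B'}(\tau)$ over the children $B'$ of $B$.

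*Lemma S.2.* Let $B$ be a node of level $k$.

(a) Each $s_j^k(\tau)$ is nonincreasing in $\tau$, and $s_B(\tau-1)-s_B(\tau)\le1/|B|$.

(b) If $k\ge1$, then $\bar s_B(\tau)\{1-s_B(\tau)\}\le\delta\{1-\bar s_B(\tau)\}$.

(c) If $B$ has parent $P$, then for $j\in B$ and $\tau\ge1$,
$$s_j^k(\tau)\le\mu_j^\tau(B)\le s_j^k(\tau)+\frac1{b\,\bar s_P(\tau-1)}.$$
For the root, $\mu_j^\tau(B)=s_j^K(\tau)$.

*Proof.* (a) We have $s^k(\tau)=s^k(\tau-1)-D_\tau\psi(\tau-1)$, where $\psi=G_ks^k$. Hence $\psi(\tau)=(I-G_kD_\tau)\psi(\tau-1)$. This matrix has nonnegative entries, and all entries of $\psi(0)$ equal $\delta^k$. Thus $0\le\psi\le s^k\le1$ entrywise. The decrement of $s_j^k$ therefore lies in $[0,a_j(\tau)]$, and $\sum_ja_j(\tau)\le1$.

(b) Assume $\bar s_B(\tau)>0$, and start the walk uniformly in $B$. Let $N$ count its jumps of level at least $k$, up to and including the first of level above $k$.

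At the start, and after each counted jump of level exactly $k$, the position is uniform on $B$ and at most $\tau$ steps remain. By (a), the probability of no further counted jump is then at least $\bar s_B(\tau)$. Hence $\mathrm EN\le\{1-\bar s_B(\tau)\}/\bar s_B(\tau)$. Each counted jump has level above $k$ with conditional probability $\delta$, so $1-s_B(\tau)=\delta\,\mathrm EN$.

(c) The lower bound and the statement for the root are immediate. Let $\omega_\sigma$ be the probability that step $\sigma$ is a jump of level above $k$ that lands in $P$. Given this event, the landing point is uniform on $P$. The probability that such a jump occurs and is the last one of level above $k$ is therefore $\omega_\sigma\bar s_P(\sigma-1)$. These events are disjoint, so (a) gives $\sum_\sigma\omega_\sigma\le1/\bar s_P(\tau-1)$.

A walk that makes a jump of level above $k$ and ends in $B$ must land in $B$ at one of these jumps. This has probability at most $\sum_\sigma\omega_\sigma/b$. ∎

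### S.3. Proof of Theorem 3.2

Take the tree stream with $K=1$, $b=d$ and small $\delta$. Then $\operatorname{tr}(\Psi^{-1})=d(d-1+1/\delta)$. For a window $(m,t]$, the final value of $\bar s$ at the root is

$$S(m,t)=\frac1d\sum_j\prod_{k=m+1}^t[1-\nu_k(\{v_j\})].$$

Adding a block at either end decreases $S$ by an amount in $[0,1/d]$. Call the window *complete* if $S\le1/3+1/d$.

*Step 1: a short complete window forces a large error.* Let $(m,t]$ be complete. Its shortest complete subwindow ending at $t$ has $1/3<S\le1/3+1/d$. On that subwindow, apply (7) with $B=\{j\}$ and Lemma S.2(c). This gives $\mathcal L\ge d-dS-3\ge\frac23(d-6)$. By Lemma S.1,

$$r\,\mathrm E\|e_t\|^2\ge\frac{4(d-6)^2}{9(t-m)}.\tag{8}$$

*Step 2: many complete windows are needed.* In a window with $S>1/3$, the walk from any leaf is killed with probability at most $3\delta$. Indeed, the first jump kills it with probability at most $\delta$. If it survives that jump, it is uniformly distributed, and Lemma S.2(a) and (b) bound the remaining probability by $2\delta$.

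Put $t_0=0$, and let $t_i$ be the first $t$ for which $(t_{i-1},t]$ is complete. We may assume that $\bar{\mathcal R}<\infty$. Along a sequence of values of $T$ attaining the lower limit, choose $T'\le T$ with $\mathrm E\|e_{T'}\|^2=O(T^{-1}\log T)$. Let $N$ be the largest index with $t_N\le T'$.

The points $t_i$ divide $(0,T']$ into at most $N+1$ windows, each with $S>1/3$. The final matrix $W$ of $(0,T']$ is the product of their matrices. It is nonnegative and has row sums at least $(1-3\delta)^{N+1}$, so its spectral radius is at least this large. Since $W$ is similar to $\Phi_{T',0}^{\mathrm T}$, Lemma S.1 gives $\mathrm E\|e_{T'}\|^2\ge\sigma_0^2(1-3\delta)^{2N+2}$. Hence

$$N\ge\frac{\{1-o(1)\}\log T}{2|\log(1-3\delta)|}.\tag{9}$$

*Step 3: summation.* Let $l_i=t_i-t_{i-1}$. For $1\le i<N$ and $t_i\le t<t_{i+1}$, the window $(t_{i-1},t]$ is complete. Also,

$$\sum_{t=t_i}^{t_{i+1}-1}\frac1{t-t_{i-1}}\ge\log\Big(1+\frac{l_{i+1}}{l_i}\Big)\ge\log2+\frac12\log\frac{l_{i+1}}{l_i}.$$

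The sum over $i$ is at least $(N-1)\log2-\frac12\log T$. With (8) and (9), this gives

$$\bar{\mathcal R}\ge\frac29(d-6)^2\Big\{\frac{\log2}{|\log(1-3\delta)|}-1\Big\}.$$

As $\delta\to0$, the ratio of the right side to $\operatorname{tr}(\Psi^{-1})$ tends to $(2\log2/27)(d-6)^2/d$. Since $2\log2/27>1/20$, a sufficiently small $\delta$, depending only on $d$, proves the theorem. ∎

### S.4. Proof of Theorem 3.3

Take the tree stream with $b=1024$, $\delta=1/b$ and $K=\lfloor\log_bd\rfloor$, and put $d_0=b^K$. For this stream, $\operatorname{tr}(\Psi^{-1})=d_0^2\{K(1-1/b)+1\}$.

If $d>d_0$, add $d-d_0$ coordinates and one support point on each new axis. Give these points small probability and then sufficiently large length, so that

$$\operatorname{tr}(\Psi^{-1})\le1.01\,d_0^2(K+1).\tag{10}$$

The matrices $A_t$ are block diagonal, so the new coordinates can be discarded from the right side of Lemma S.1. We use the window $(0,T]$.

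Suppose first that $s_B(T)>1/8$ for some node $B$. Then $1_B^{\mathrm T}W_T1_B\ge|B|/8$, so $\|W_T\|\ge1/8$. The condition number of $G$ is $d_0$, and hence $\|\Phi_{T,0}\|^2\ge1/(64d_0)$. Lemma S.1 gives the first term of the minimum.

Otherwise, for each node $B$ of level $k\ge1$, let $\tau_B^-$ and $\tau_B^+$ be the first times at which $s_B\le7/8$ and $s_B\le1/8$, respectively.

*Step 1: different levels use different times.* Call a leaf $j\in B$ *free for $B$* if $s_{B'}(\tau_B^-)\le1/8$ for every node $B'$ with $j\in B'\subsetneq B$. For such a leaf, $\tau_{B'}^+\le\tau_B^-$ for all these $B'$ of positive level. Thus, for fixed $j$, the intervals $(\tau_B^-,\tau_B^+]$ of the nodes for which $j$ is free are disjoint. By (7),

$$\mathcal L\ge\sum_B\ \sum_{j\text{ free for }B}\big\{\mu_j^{\tau_B^-}(B)-\mu_j^{\tau_B^+}(B)\big\}.\tag{11}$$

*Step 2: most leaves are free.* Since $1-s_B(\tau_B^-)\ge1/8$, Lemma S.2(b) gives $\bar s_B(\tau_B^-)\le8/b$. The maximal nodes $B'\subsetneq B$ with $s_{B'}(\tau_B^-)>1/8$ are disjoint and cover the leaves that are not free. Each of them satisfies $|B'|\le8\sum_{j\in B'}s_j^{k-1}(\tau_B^-)$. Hence at most $8|B|\bar s_B(\tau_B^-)\le64|B|/b$ leaves of $B$ are not free.

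*Step 3: most nodes lose most of their mass.* By Lemma S.2(a) and (c), the average of $\mu_j^{\tau_B^-}(B)$ over $j\in B$ is at least $7/8-1/b$.

If $B$ has parent $P$, let $N_B$ be the number of children $B'$ of $P$ with $\tau_{B'}^+\ge\tau_B^+$. Each of them has $s_{B'}(\tau_B^+-1)>1/8$, so $b\,\bar s_P(\tau_B^+-1)\ge N_B/8$. By Lemma S.2(c), the average of $\mu_j^{\tau_B^+}(B)$ over $j\in B$ is at most $1/8+8/N_B$. For the root it is at most $1/8$. Ordering the children of $P$ by $\tau^+$ shows that their values $1/N_B$ sum to at most $\sum_{i\le b}1/i<7.6$.

*Step 4: conclusion.* Each difference in (11) is at most one, so omitting the leaves that are not free costs at most their number. Every level $k=1,\dots,K$ therefore contributes at least

$$d_0\Big(\frac34-\frac{1+64+8\times7.6}{1024}\Big)\ge\frac58d_0 .$$

Thus $\mathcal R_T\ge\mathcal L^2\ge\frac{25}{64}d_0^2K^2$. By (10) and $K^2/(K+1)\ge K-1$,

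$$\frac{\mathcal R_T}{\operatorname{tr}(\Psi^{-1})}\ge\frac{25}{64\times1.01}\Big(\frac{\log d}{\log1024}-2\Big)\ge\frac{\log d}{18}-1.\qquad∎$$

### S.5. Proof of Theorem 3.4

Let $x=(\pm\sqrt{\lambda_1},\dots,\pm\sqrt{\lambda_d})^{\mathrm T}$ with independent fair signs. Then $\Psi=\operatorname{diag}(\lambda_i)$ and $A_t=\eta_t\Psi$. If all $\lambda_i\le\delta<1$, then

$$-\log(1-\eta_t\lambda_i)\le\eta_t\lambda_i/(1-\delta).\tag{12}$$

(i) Take $\lambda_1=\delta^2$ and $\lambda_i=\delta$ for $i\ge2$. Assume that $\bar{\mathcal R}<\infty$, and choose $T'$ as in Section S.3. Let $\zeta_{ti}$ be $r$ times the MSE of coordinate $i$ at time $t$. By (6) and the Cauchy–Schwarz inequality,

$$\zeta_{ti}\ge(1-\eta_t\lambda_i)^2\zeta_{t-1,i}+\lambda_i\eta_t^2 .$$

Divide by $\zeta_{ti}>0$, and use $1-a\le-\log a$ together with (12). This gives

$$\frac{\lambda_i\eta_t^2}{\zeta_{ti}}\le\frac{2\lambda_i\eta_t}{1-\delta}+\log\frac{\zeta_{ti}}{\zeta_{t-1,i}}.$$

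Put $\Lambda=\min_i\log(\zeta_{0i}/\zeta_{T'i})$, which is at least $\{1-o(1)\}\log T$. Define $c$ by $\sum_{t\le T'}\eta_t=(1-\delta)c\Lambda$. Summing over $t\le T'$ and applying the Cauchy–Schwarz inequality shows that $2c\lambda_i>1$ and

$$\sum_{t\le T'}\zeta_{ti}\ge(1-\delta)^2\Lambda\,\frac{c^2\lambda_i}{2c\lambda_i-1}.$$

With $w=2c\lambda_1-1>0$,

$$\sum_i\frac{c^2\lambda_i}{2c\lambda_i-1}\ge\frac c2\Big(d+\frac1w\Big)=\frac{(1+w)(d+1/w)}{4\lambda_1}\ge\frac{(1+\sqrt d)^2}{4\lambda_1}.$$

Since $\operatorname{tr}(\Psi^{-1})=\{1+(d-1)\delta\}/\lambda_1$, a small $\delta$ proves (i).

(ii) Take $\lambda_i=i/d^2$ and $\delta=1/d$. Put $h_t=\sum_{k=t+1}^T\eta_k/\{d(d-1)\}$ and $H(s)=(\sum_{i\le d}ie^{-2si})^{1/2}$. By (12), $\|\Phi_{T,t}x\|\ge H(h_t)/d$ on the support.

If $h_0\le1$, then $\|\Phi_{T,0}\|^2\ge e^{-2}>1/8$, and Lemma S.1 gives the first term of the minimum. Otherwise, since $H$ is decreasing,

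$$\mathcal L\ge(d-1)\sum_t(h_{t-1}-h_t)H(h_t)\ge(d-1)\int_0^1H(s)\,ds .$$

Summing the series gives

$$H(s)^2=\frac{1-\{1+d(1-e^{-2s})\}e^{-2sd}}{4\sinh^2s},\qquad\text{so}\qquad H(s)\ge\frac{1-(1+2sd)e^{-2sd}}{2\sinh s}.$$

The integral of the last expression over $[1/d,1]$ is $\frac12\log d-O(1)$. The claim follows from $\mathcal R_T\ge\mathcal L^2$ and $\operatorname{tr}(\Psi^{-1})\le d^2(1+\log d)$. ∎

### S.6. Proof of Corollary 3.5

Now $u=\{\tanh(x^{\mathrm T}\beta)-z\}x$, and $\mathcal I(x)=xx^{\mathrm T}$ as before. Take $T$ so large that $\Delta_T\|x\|^2\le1$ on the support. Since $0<\tanh(s)/s\le1$, we can write

$$e_t=m_t+\sum_i\gamma_{ti}z_{ti}x_{ti},$$

where $m_t$ is $\mathcal G_t$-measurable and $\|m_t\|\le\|e_{t-1}\|$.

Write $\|\cdot\|_p$ for the $L^p$ norm. Bonami's (1970) inequality states that $\|a_0+\sum_ia_iz_i\|_6^2\le a_0^2+5\sum_ia_i^2$ for independent fair signs $z_i$. Apply it to each coordinate given $\mathcal G_t$, and use Minkowski's inequality. This gives $\|e_t\|_6^2\le\|e_{t-1}\|_6^2+C\Delta_T^2$, so $\max_{t\le T}\|e_t\|_6=O(T^{-1/4})$.

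Define $\hat e_0=e_0$ and

$$\hat e_t=(I-A_t)\hat e_{t-1}+e_t-\mathrm E(e_t\mid\mathcal F_{t-1}).$$

By the law of total variance, $\hat e_t$ satisfies (6). This is the only property of the iterates used to prove Theorem 3.3, so that theorem applies to $\hat e_T$. The first term of its minimum diverges, because $T\sigma_0^2\to\infty$.

Finally, $\|I-A_t\|\le1$ and $|\tanh s-s|\le|s|^3/3$. Hence

$$\|e_T-\hat e_T\|_2\le C\Delta_T\sum_{t<T}\|e_t\|_6^3=o(T^{-1/2}).\qquad∎$$
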